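# How often is it safe to search without common knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-1 knowledge-limited subgame solving (1-KLSS) searches an imperfect-information game without building the common-knowledge closure, but it is unsafe when run at every move. Zhang and Sandholm showed that it is safe on an ancestor-closed independent set of infosets. That rule may allow only a constant number of solves in an arbitrarily long game. We determine exactly when the solver may be called. To every randomized schedule of calls we attach a *reproduction number* $\mu$, which depends only on the schedule and the information structure. First, on every game tree, a schedule is safe if and only if $\mu\le1$. Second, if the opponent knows all but our last $d$ infosets and has at most $w$ candidates for each, we can safely search on a $1/(1+d(w-1))$ fraction of our moves indefinitely. This rate is exactly optimal. Third, if $\mu>1$ and the agent solves at most $D$ times, an opponent can win up to $\mu^D-1$ times what she exposes to counter-exploitation, and no more. This quantifies the affine-equilibrium guarantee of 1-KLSS and extends it to inexact blueprints. The exponential factor is attained even when the agent only ever hides one random bit and its current move.

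## 1 Introduction

Safe subgame solving refines a blueprint strategy during play without making it more exploitable [1, 2, 5]. The classical methods work on the common-knowledge closure of the current infoset, which can be far too large. Zhang and Sandholm [7] introduced 1-KLSS, which re-solves only the part of the game below the current infoset. It and its variant KLUSS underlie the first strong and the first superhuman dark chess agents [7, 8].

1-KLSS is not safe in general, and [7] gives two guarantees for an agent that keeps its blueprint fixed. The agent can *allocate* its solves to an independent set of infosets, but after skipping one solve it must stop for good. Or it can solve everywhere. An exact equilibrium blueprint then becomes an *affine equilibrium*, which an opponent can exploit only by becoming exploitable herself. No bound is given on how exploitable she must become.

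We ask: **how often can 1-KLSS be called safely, and what does it cost to call it more often?**

One number answers both parts. Starting from one solve, count the expected number of *next* solves among the infosets that the opponent cannot rule out. The largest such count is the reproduction number $\mu$. We prove an identity in which the opponent's mistakes enter the agent's payoff with coefficients of the form "one minus this count". It has three consequences.

First, $\mu\le1$ is necessary and sufficient for safety on every game tree. Neither independence nor ancestor closure is needed, and an optimal safe schedule can be found by linear programming.

Second, when private information is short-lived, a simple schedule searches at a constant rate throughout the game. On a worst-case tree it is exactly optimal at every horizon. On the same tree, the rule of [7] makes at most one solve in expectation.

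Third, for $\mu>1$ we find the exact worst-case exchange rate between exploitation and counter-exploitation. It is exponential in the number of solves.

## 2 Notation and definitions

We use the model of [7]: finite two-player zero-sum games with perfect recall and explicit observations, between a maximizer $\oplus$ and a minimizer $\ominus$. Each player's observations partition the nonterminal nodes at each depth into infosets, whether or not she moves there. Every decision has at least two actions, and nature's probabilities are positive. A *tree* is a game without its utility function.

Strategies $x$ of $\oplus$ and $y$ of $\ominus$ are in sequence form, so
$$u(x,y)=\sum_{z\text{ terminal}}u(z)\,p(z)\,x(z)\,y(z),$$
where $p$ is nature's reach probability. Let $u^*(x)=\min_y u(x,y)$, and let $v$ be the value of the game. We call $x$ an *$\varepsilon$-NE strategy* if $u^*(x)\ge v-\varepsilon$. The *exploitability* of $y$ is $\max_x u(x,y)-v$.

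Let $\mathcal I$ and $\mathcal J$ be the infosets at which $\oplus$ and $\ominus$, respectively, move. The ancestor relation $\prec$ makes $\mathcal I$ a forest. The *level* of $I\in\mathcal I$ is the number of $\oplus$'s decisions up to and including $I$.

For any $\ominus$-infoset $J$, the *counterfactual value* is
$$V_x(J)=\min_{y:\,y(J)=1}\ \sum_{z\succeq J}u(z)\,p(z)\,x(z)\,y(z).$$
Define $V_x(Jb)$ in the same way with action $b$ forced at $J$. The *regret* of $y$ at $J\in\mathcal J$ is
$$r_x(J,y)=\sum_b y(Jb)\,\big(V_x(Jb)-V_x(J)\big)\ \ge 0 .$$

**Definition 1.** The *shadow* $T(J)$ of $J\in\mathcal J$ is the set of all $I\in\mathcal I$ that contain an ancestor of a node of $J$.

The shadow is closed under ancestors. It consists of the decisions that $\oplus$ may have faced so far, for all $\ominus$ knows at $J$.

## 3 Knowledge-limited subgame solving

In this section we review the solver and earlier work on its safety.

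A *solve at $I\in\mathcal I$* replaces the current strategy $x$ by a strategy $x'$ that differs from it only at $I$ and its descendants. The *margin* at a $\ominus$-infoset $J$ that intersects $I$ is $M(J)=V_{x'}(J)-V_x(J)$. The solve is *valid* if all margins are nonnegative, which is what 1-KLSS guarantees with either resolving [2] or maxmargin [5]. The *gain* of the solve is
$$\delta=\min_{J:\,J\cap I\neq\emptyset}\ \frac{M(J)}{\sum_{h\in I\cap J}p(h)x(h)},$$
with $\delta=0$ if $x(I)=0$. A *maxmargin* solve maximizes $\delta$. In nested solving, each solve starts from the strategy left by the previous one. We do not treat reach subgame solving [1], which permits negative margins.

Join two $\oplus$-infosets if they intersect a common $\ominus$-infoset. Section 4.2 of [7] proves that solving on an ancestor-closed independent set of this graph is safe. It deduces that one may continue solving with probability $1/\chi$, where $\chi$ is the chromatic number within the common-knowledge closure. Section 4.3 of [7] proves that solving everywhere turns an exact NE blueprint into an affine combination of NE strategies. It leaves open how to define and prove an approximate version.

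Liu et al. [4] obtain safety by a different route: they modify the subgame. We keep the solver unchanged and choose only when to call it.

Our proofs use the standard decomposition of regret over infosets [9]. The idea that an opponent's mistake must not be spent twice appears in the gift splitting of Brown and Sandholm [1]. For a single round of solves, our sufficient condition resembles the step-size rules of parallel coordinate descent [6]. To our knowledge, no necessary condition, optimal search rate, or exchange rate was known for 1-KLSS.

## 4 Scheduled subgame solving

A *record* is a chain $\sigma=(I_1\prec\dots\prec I_k)$ in $\mathcal I$, listing the solves made so far. Write $|\sigma|=k$ and $I_\sigma=I_k$. For the empty record, $I_\emptyset$ is a formal element of level $0$ that precedes every infoset and belongs to every shadow.

**Definition 2.** A *schedule* assigns a number $\pi(I\mid\sigma)\ge0$ to every record $\sigma$ and every $I\succ I_\sigma$. For each $\sigma$, these numbers sum to at most $1$ along every chain.

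Along a fixed path of play, the agent's private coins place the next solve at $I$ with probability $\pi(I\mid\sigma)$. Set $P(\emptyset)=1$ and $P(\sigma I)=P(\sigma)\,\pi(I\mid\sigma)$.

A *solver* specifies a strategy $x^\sigma$ for each record. Here $x^\emptyset=x$ is the blueprint, and $x^{\sigma I}$ arises from $x^\sigma$ by a solve at $I$. The agent always moves according to its latest strategy. We write $\bar x$ for the overall strategy that results. A schedule is *safe* on a tree if $u^*(\bar x)\ge u^*(x)$ for every utility function, blueprint, and valid solver.

**Definition 3.** For a record $\sigma$ and $J\in\mathcal J$, let
$$\mu(\sigma,J)=\sum_{I\in T(J),\ I\succ I_\sigma}\pi(I\mid\sigma).$$
The *reproduction number* $\mu$ is the maximum of $\mu(\sigma,J)$ over all $J$ and all $\sigma$ with $P(\sigma)>0$.

Write $M_\sigma$ for the margins of the last solve in $\sigma$, and $r_\sigma$ for $r_{x^\sigma}$. Proofs not given in the body are in the appendix.

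**Proposition 4.** *For every schedule, every solver (valid or not), and every $y$,*
$$
\begin{aligned}
u(\bar x,y)=u^*(x)&+\sum_{\sigma\ne\emptyset}P(\sigma)\sum_{J:\,J\cap I_\sigma\neq\emptyset}y(J)\,M_\sigma(J)\\
&+\sum_{\sigma}P(\sigma)\sum_{J\in\mathcal J:\ I_\sigma\in T(J)}\big(1-\mu(\sigma,J)\big)\,r_\sigma(J,y).
\end{aligned}
$$

Intuitively, a strategy that punishes a mistake at $J$ leaves slack there. Every next solve in the shadow of $J$ sees all of that slack and may spend it. The slack is earned once and spent up to $\mu(\sigma,J)$ times.

### 4.1 Safety by limiting the reproduction number

**Theorem 5.** *On every tree, a schedule is safe if and only if $\mu\le1$. More precisely:*

1. *If $\mu\le1$, then for every solver and every $y$,*
$$u(\bar x,y)\ \ge\ u^*(x)+\mathbb E\big[\text{sum of the gains of the solves made against }y\big].$$
2. *If $\mu>1$, then there are a utility function, an exact NE blueprint, and a solver making only maxmargin solves, for which $\bar x$ is not an NE strategy.*

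Part 1 says that a safe agent keeps the full gain of every solve it makes. It also shows that the errors of an approximate solver add up rather than compound. Part 2 implies that solving everywhere is safe exactly when every shadow is a chain.

The allocation theorem of [7] is a special case of part 1. An ancestor-closed independent set meets each shadow in a chain, since two incomparable members would have distinct ancestors (possibly themselves) that intersect one $\ominus$-infoset. So any distribution over such sets has $\mu\le1$.

The new condition is weaker even when each player moves once. Let nature pick an edge of a graph and one of its endpoints. Player $\oplus$ sees the endpoint and moves secretly. Then $\ominus$ sees the edge and moves. Every shadow contains two infosets, so solving with probability $1/2$ is safe. On the complete graph with $n$ vertices, independent sets allow only $1/n$.

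Optimizing over independent sets is NP-hard. Optimizing over all safe schedules is not.

**Proposition 6.** *Let $\rho(I)=\sum_{\sigma:I_\sigma=I}P(\sigma)$ be the probability of solving at $I$. The vectors $\rho$ of safe schedules are exactly those for which there is $f\ge0$ with*
$$\rho(I_\emptyset)=1,\qquad \rho(I')=\sum_{I\prec I'}f(I,I'),\qquad \sum_{I'\in S,\ I'\succ I}f(I,I')\le\rho(I).$$
*Here $I'$ ranges over $\mathcal I$, $I$ over $\mathcal I\cup\{I_\emptyset\}$, and $S$ over all shadows and maximal chains. This linear system has size polynomial in the tree.*

### 4.2 The optimal rate of safe search

We now give a schedule that needs only two parameters of the tree.

**Definition 7.** A tree has *width $w$ and delay $d$* if for every $J\in\mathcal J$ there is an $\ell\ge0$ such that $T(J)$ has at most one infoset at each level up to $\ell$, at most $w$ at each of the next $d$ levels, and none beyond.

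Bounded delay models transient information. The dark chess agent of [7] makes a similar assumption implicitly through its depth limit.

The **coin-and-wait** schedule works as follows. At its first move, the agent flips a coin that comes up heads with probability $1/w$. On heads, it solves and flips again at its next move. On tails, it keeps its current strategy and flips again $d$ moves later. Let $N_D$ be the number of solves that it makes in $D$ moves.

**Theorem 8.** *Let $w\ge2$ and $d\ge1$ be integers.*

1. *Coin-and-wait is safe on every tree of width $w$ and delay $d$. It satisfies*
$$\mathbb E N_D\ge\frac{D+1}{1+d(w-1)}-1,\qquad \lim_{D\to\infty}\frac{\mathbb E N_D}{D}=\frac1{1+d(w-1)}.$$
2. *For every $D$, there is a tree of width $w$ and delay $d$ in which $\oplus$ always moves $D$ times, with the following property. Along a uniformly random path, the number of solves of any safe schedule is stochastically dominated by $N_D$. Any safe schedule that stops for good at its first skipped solve makes at most $1/(w-1)$ solves in expectation.*

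So the lifetime of a secret matters about as much as the number of values it can take. The upper bound concerns schedules chosen from the tree alone. A rule that inspects the utilities may do better in a particular game.

### 4.3 The exchange rate above the threshold

**Definition 9.** A strategy is a *$(c,\varepsilon)$-affine equilibrium* if it equals $(1+c)x^+-c\,x^-$ for some $\varepsilon$-NE strategies $x^+$ and $x^-$.

The set of NE strategies is convex. Grouping terms by sign therefore shows that the affine equilibria of [7] are the $(c,0)$-affine equilibria with $c\ge0$.

**Theorem 10.** *Suppose that the blueprint is an $\varepsilon$-NE strategy, the solver is valid, and the schedule has $\mu>1$ and makes at most $D$ solves per playthrough. Then $\bar x$ is a $(\mu^D-1,\varepsilon)$-affine equilibrium, and $x^+$ and $x^-$ come from safe schedules with the same solver. For every $y$,*
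$$v-u(\bar x,y)\ \le\ \mu^D\varepsilon+(\mu^D-1)\big(u(x^-,y)-v\big).$$
*In particular, an opponent of exploitability $\xi$ wins at most $\mu^D\varepsilon+(\mu^D-1)\,\xi$ beyond the game value.*

The counter-exploiting strategy $x^-$ does not depend on $y$. It is itself safe, and it needs no more solves than $\bar x$. For an agent that solves at every move, $\mu$ is the largest number of siblings in $\mathcal I$ that lie in one shadow.

**Proposition 11.** *For all $\mu>1$, $D\ge1$, and $\varepsilon,\xi\ge0$ with $\varepsilon+\xi>0$, the last bound of Theorem 10 is attained. This holds in a game of delay $1$ and any integer width $w\ge\mu$, using only maxmargin solves.*

## 5 Example of how losses compound

Fix a stake $s>0$. The *raising game* has up to $D$ rounds. In each round, nature privately shows $\oplus$ a uniform type in $\{1,\dots,w\}$. Then $\oplus$ secretly chooses *hold* or *raise*, $\ominus$ chooses *quit* or *stay*, and everything is revealed.

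| Round $t$ | Result for $\oplus$ |
|---|---|
| $\ominus$ quits | payoff $s(1-w^{t-1})$ |
| $\ominus$ stays, $\oplus$ holds | payoff $s$ |
| $\ominus$ stays, $\oplus$ raises, $t<D$ | next round |
| $\ominus$ stays, $\oplus$ raises, $t=D$ | payoff $s(1-w^D)$ |

The game has width $w$ and delay $1$. Its value is $0$, because $\ominus$ can quit at once and $\oplus$ can always hold. Take "always hold" as the blueprint.

*Proof of Proposition 11.* Let a solve at $I$ switch to raising at $I$ and change nothing else. If $I$ is unreachable, this has no effect. Otherwise, say that $I$ is in round $t$. Exactly one $\ominus$-infoset intersects $I$, and we compute its value conditional on the public history.

Quitting gives $s(1-w^{t-1})$ whatever $\oplus$ does. Before the solve, staying gives $s$. After the solve, the other $w-1$ types still hold, and after a raise $\ominus$'s best continuation gives $s(1-w^t)$. So staying gives
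$$\frac{w-1}{w}\,s+\frac1w\,s(1-w^t)=s(1-w^{t-1}).$$
The margin is therefore $0$. No solve can do better, since $\ominus$ can quit, so this is a maxmargin solve.

Solve independently in each round with probability $q=\mu/w$. Suppose $J$ is in round $t$ and $I_\sigma\in T(J)$ is from an earlier round, with $j$ rounds strictly between them. Then
$$\mu(\sigma,J)=1-(1-q)^j+(1-q)^j\,wq .$$
All other pairs have $\mu(\sigma,J)=0$, so the reproduction number is $wq=\mu$.

Let $y$ always stay. A best response to $y$ earns $s$. The agent raises in all $D$ rounds with probability $q^D$, so
$$u(\bar x,y)=s-q^Dsw^D=-s(\mu^D-1).$$
Taking $s=\xi$ proves the case $\varepsilon=0$.

For $\varepsilon>0$, take $s=\varepsilon+\xi$. Add a public opening move, at which no solve is scheduled, where $\oplus$ may end the game with payoff $\varepsilon$. The blueprint declines this option. Now $v=\varepsilon$, the blueprint is an $\varepsilon$-NE strategy, and $y$ has exploitability $\xi$. Finally, $v-u(\bar x,y)=\varepsilon+s(\mu^D-1)=\mu^D\varepsilon+(\mu^D-1)\xi$. ∎

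For a concrete case, take $w=2$ and $s=2^{-D}$, so that all payoffs lie in $[-1,1]$. Solving at every move turns an exact NE blueprint into a strategy that loses $1-2^{-D}$ to an opponent whose own exploitability is $2^{-D}$. Solving at each move with probability $1/2$ is exactly safe.

The solves above break ties among optimal solutions, a choice known to matter in practice [3]. For a depth-limited solver, the ties can be removed. Give $\oplus$ a bonus $\eta>0$ for raising in the round in which $\ominus$ quits, and let each solve change only the current move. If the solve raises with probability $\theta$, quitting gives $s(1-w^{t-1})+\eta\theta/w$ and staying gives $s(1-\theta w^{t-1})$. The unique maxmargin choice is $\theta=sw^t/(sw^t+\eta)$, and we recover the same loss as $\eta\to0$.

## 6 Conclusions and future research

The reproduction number decides the safety of 1-KLSS on every game tree. At or below $1$, the agent keeps the gain of every solve, and under transient information it can search at a constant rate. Above $1$, it plays an affine equilibrium whose exchange rate can grow exponentially with the number of solves.

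Several questions remain:

1. Find the exact criterion for reach subgame solving, where a solve may also spend slack from earlier mistakes.
2. Determine the worst-case exchange rate on each individual tree. Theorem 10 is tight over the class of trees, but need not be tight on each one.
3. Determine how much more often one can search if the schedule may inspect the solver's output.

## A Proofs

We first record two decompositions. For a nonempty record $\sigma$, let $\sigma^-$ be $\sigma$ without its last entry.

**Lemma 12.** *For all $x$, $y$ and every $\ominus$-infoset $J_0$,*
$$\sum_{z\succeq J_0}u(z)p(z)x(z)y(z)=y(J_0)V_x(J_0)+\sum_{J\in\mathcal J,\ J\succeq J_0}r_x(J,y).\tag{1}$$
*For every schedule and solver,*
$$\bar x=x+\sum_{\sigma\ne\emptyset}P(\sigma)\,\big(x^\sigma-x^{\sigma^-}\big).\tag{2}$$

*Proof.* For (1), use backward induction. If $\ominus$ does not move at $J_0$, give her a single dummy action there, with regret zero. The value $V_x(J_0b)$ is the sum of $u(z)p(z)x(z)$ over the terminal children reached by $b$, plus the values of the infosets that directly follow $b$. By the inductive hypothesis, the left side of (1) equals $\sum_b y(J_0b)V_x(J_0b)$ plus the regrets strictly below $J_0$. That sum over $b$ equals $y(J_0)V_x(J_0)+r_x(J_0,y)$.

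For (2), fix a sequence $Ia$ and condition on the agent's coins along the path to $I$. They determine the record $\tau$ in force when the agent moves at $I$. A solve never changes earlier decisions, so the agent plays all actions of $Ia$ with probability
$$x^\tau(Ia)=x(Ia)+\sum_{\sigma}\big(x^\sigma-x^{\sigma^-}\big)(Ia),$$
where the sum is over nonempty prefixes $\sigma$ of $\tau$. A record $\sigma$ with $I_\sigma\preceq I$ is a prefix of $\tau$ with probability $P(\sigma)$. For every other record, $(x^\sigma-x^{\sigma^-})(Ia)=0$. Taking expectations gives (2). ∎

### A.1 Proposition 4

Fix $\sigma\neq\emptyset$. The strategies $x^\sigma$ and $x^{\sigma^-}$ differ only at terminal nodes below $I_\sigma$. These lie below the $\ominus$-infosets $J_0$ that intersect $I_\sigma$. Those infosets are all at one depth, so their subtrees are disjoint. Apply (1) at each such $J_0$ to both strategies and subtract.

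Consider $J\in\mathcal J$ below one of these infosets. If $I_\sigma\notin T(J)$, the two strategies agree at every terminal node below $J$, and the two regrets cancel. Conversely, by perfect recall, every $J$ with $I_\sigma\in T(J)$ lies below exactly one such $J_0$. Hence
$$u(x^\sigma,y)-u(x^{\sigma^-},y)=\sum_{J_0:\,J_0\cap I_\sigma\ne\emptyset}y(J_0)M_\sigma(J_0)+\sum_{J:\,I_\sigma\in T(J)}\big(r_\sigma(J,y)-r_{\sigma^-}(J,y)\big).$$
At the root, (1) gives $u(x,y)=u^*(x)+\sum_{J\in\mathcal J}r_\emptyset(J,y)$.

Substitute these expressions into (2) and collect the terms in $r_\sigma(J,y)$. Shadows are closed under ancestors, so such a term occurs only if $I_\sigma\in T(J)$. Its coefficient is then
$$P(\sigma)-\sum_{I\in T(J),\ I\succ I_\sigma}P(\sigma I)=P(\sigma)\big(1-\mu(\sigma,J)\big).\qquad∎$$

### A.2 Theorem 5

*Part 1.* If $\mu\le1$, the last sum in Proposition 4 is nonnegative. Let $\delta_\sigma$ be the gain of the last solve in $\sigma$. By the definition of gain,
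$$P(\sigma)\sum_{J:\,J\cap I_\sigma\ne\emptyset}y(J)M_\sigma(J)\ \ge\ \delta_\sigma\cdot P(\sigma)\sum_{h\in I_\sigma}p(h)\,x^\sigma(h)\,y(h).$$
The factor multiplying $\delta_\sigma$ is the probability that play against $y$ reaches $I_\sigma$ and solves there with record $\sigma$. Summing over $\sigma$ proves the inequality. Valid solves have nonnegative gains, so the schedule is safe.

*Part 2.* Fix $\sigma$ and $J$ with $P(\sigma)>0$ and $\mu(\sigma,J)>1$. Then $I_\sigma\in T(J)$. Also $T(J)$ is not a chain, so it has $n\ge2$ maximal elements $I^1,\dots,I^n$. For each $i$, choose a node $h_i\in J$ below $I^i$. By maximality, $I^i$ is the last decision of $\oplus$ before $h_i$.

Let $x^0$ be the uniform strategy. Choose nonzero numbers $\alpha_i$ such that
$$L(x)=\sum_i\alpha_i\,x(h_i)$$
satisfies $L(x^0)=0$. Fix an action $b$ at $J$. Give utility $\alpha_i/p(h_i)$ to every terminal node at or below $h_ib$, and utility $0$ to all other terminal nodes. Then
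$$u(x,y)=y(Jb)\,L(x),\qquad u^*(x)=\min\{0,L(x)\}.$$
So the value is $0$, and the NE strategies are those with $L\ge0$.

We claim that every solve that starts and ends with $L\ge0$ is a maxmargin solve. Let the solve be at $I$, and let $J_0$ intersect $I$.

- If $J_0\preceq J$, then $V_x(J_0)=\min\{0,L(x)\}$. This is already at its maximum of $0$, and it stays there.
- If $J_0$ follows $Jb$, the utility is constant below each node of $J_0$, so no solve at $I$ can change $V_x(J_0)$.
- Otherwise, $V_x(J_0)=0$ for every $x$.

Thus all margins are $0$ and none can be made positive, which proves the claim.

Every $I\in T(J)$ satisfies $I\preceq I^i$ for some $i$. Changing the action probabilities at $I^i$ changes $x(h_i)$ and no other $x(h_j)$. So, near $x^0$, a solve at $I$ can move $L$ by any sufficiently small amount in either direction.

Fix a small $\eta>0$. If $\sigma=\emptyset$, take as blueprint a strategy near $x^0$ with $L=\eta$. Otherwise, take $x^0$ as blueprint, and let the solve with record $\sigma$ raise $L$ from $0$ to $\eta$. In both cases, let each solve with record $\sigma I$ and $I\in T(J)$ lower $L$ from $\eta$ to $0$. All other solves change nothing.

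The blueprint is an NE strategy, and every solve is a maxmargin solve. By (2),
$$L(\bar x)=P(\sigma)\,\eta\,\big(1-\mu(\sigma,J)\big)<0.\qquad∎$$

### A.3 Proposition 6

Given a safe schedule, put $f(I,I')=\sum_{\sigma:I_\sigma=I}P(\sigma I')$. The equalities hold by definition. The inequalities follow by multiplying the chain condition of Definition 2, and the condition $\mu(\sigma,J)\le1$, by $P(\sigma)$ and summing over records that end at $I$.

Conversely, given a solution, put $\pi(I'\mid\sigma)=f(I_\sigma,I')/\rho(I_\sigma)$. If $\rho(I_\sigma)=0$, the inequalities force $f(I_\sigma,\cdot)=0$, and we put $\pi(\cdot\mid\sigma)=0$. The inequalities say that $\pi$ is a schedule with $\mu\le1$. By induction on levels, it solves at $I'$ with probability $\sum_{I\prec I'}f(I,I')=\rho(I')$. ∎

### A.4 Theorem 8

Let $\beta=1-1/w$.

*Part 1.* After a solve at level $t$ (or initially, with $t=0$), the coins are flipped at levels $t+1,\ t+1+d,\ t+1+2d,\dots$ until the first heads. An infoset at the $(j+1)$-st of these levels has $\pi(I\mid\sigma)=\beta^j/w$.

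Fix $J$, and let $\ell$ be as in Definition 7. Suppose that exactly $j$ of the flip levels are at most $\ell$. Each holds at most one infoset of $T(J)$, so together they contribute at most $1-\beta^j$ to $\mu(\sigma,J)$. At most one flip level lies in $\{\ell+1,\dots,\ell+d\}$, namely the $(j+1)$-st. It contributes at most $w\cdot\beta^j/w=\beta^j$. So $\mu\le1$, and Theorem 5 gives safety.

The gaps between solves are independent copies of a random variable $G$ with
$$\Pr[G>k]=\beta^{\lceil k/d\rceil},\qquad \mathbb E G=1+d(w-1).$$
The first $N_D+1$ gaps sum to at least $D+1$, so Wald's identity gives $(\mathbb EN_D+1)\,\mathbb EG\ge D+1$. The limit is the elementary renewal theorem.

*Part 2.* Nature picks $\tau\in\{1,\dots,D\}$ and tells only $\ominus$. Then $D$ rounds follow. In round $t$, nature shows $\oplus$ a uniform symbol $z_t\in\{1,\dots,w\}$. Next, $\oplus$ makes a public binary move, and $\ominus$ makes a binary move that $\oplus$ does not see. Player $\ominus$ sees each symbol at once, except that she sees $z_\tau$ only at the start of round $\tau+d$.

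If $J$ is in round $t$ with $\tau\le t<\tau+d$, its shadow is a chain through level $\tau-1$ followed by $w$ disjoint branches through level $t$, one for each value of $z_\tau$. All other shadows are chains. So the tree has width $w$ and delay $d$.

Take a safe schedule and a record $\sigma$ with $P(\sigma)>0$ that ends at level $t_0$. Continue from $I_\sigma$ along a uniformly random path. Let $F(k)$ be the probability that none of the next $k$ decisions has a solve, so that $F(0)=1$.

Fix $i\ge0$ and $1\le j\le d$ with $t_0+i+j\le D$. Set $\tau=t_0+i+1$, and let $J$ be $\ominus$'s decision infoset in round $t_0+i+j$ on the random continuation. In expectation, the chain part of $T(J)$ contributes $1-F(i)$ to $\mu(\sigma,J)$. Because $z_\tau$ is uniform, the $w$ branches together contribute $w\,(F(i)-F(i+j))$. By Theorem 5,
$$1-F(i)+w\big(F(i)-F(i+j)\big)\le1,$$
that is, $F(i+j)\ge\beta F(i)$. By induction, $F(k)\ge\beta^{\lceil k/d\rceil}$ whenever $t_0+k\le D$.

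Call the next gap infinite if no further solve occurs. We have shown that, conditional on any record, the next gap stochastically dominates $G$. Couple the gaps one at a time with independent copies of $G$. Then the schedule's $k$-th solve comes no earlier than that of coin-and-wait, for every $k$. This proves the domination.

If the schedule stops for good at its first skip, another solve occurs with probability at most $1-F(1)\le1/w$ after each record. The expected number of solves is then at most $\sum_{k\ge1}w^{-k}=1/(w-1)$. ∎

### A.5 Theorem 10

Let $c=\mu^D-1$. For records with $|\sigma|=k<D$, define
$$\pi^+(I\mid\sigma)=\frac1\mu\,\pi(I\mid\sigma),\qquad \pi^-(I\mid\sigma)=\frac{\mu^{D-k-1}-1}{\mu^{D-k}-1}\,\pi(I\mid\sigma).$$
For longer records, set both to zero. Both multipliers lie in $[0,1/\mu]$, so $\pi^+$ and $\pi^-$ are schedules with reproduction number at most $1$. Let $x^+$ and $x^-$ be their strategies under the given solver. By Theorem 5, both are $\varepsilon$-NE strategies.

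For $|\sigma|\le D$, the products telescope:
$$P^+(\sigma)=\mu^{-|\sigma|}P(\sigma),\qquad P^-(\sigma)=\frac{\mu^{D-|\sigma|}-1}{c}\,P(\sigma).$$
Longer records have probability zero under all three schedules. Hence $P=(1+c)P^+-cP^-$, and (2) gives $\bar x=(1+c)x^+-c\,x^-$. Therefore
$$u(\bar x,y)\ \ge\ (1+c)(v-\varepsilon)-c\,u(x^-,y),$$
which rearranges to the stated inequality. The last claim follows because $u(x^-,y)-v$ is at most the exploitability of $y$. ∎
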